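# Tight Memory Bounds for Quantized Average Consensus in Eventually Closed Open Multi-Agent Systems with Departure Handoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the memory needed for quantized averaging in the open networks of Hu, Johansson and Rikos. There are $n$ anonymous potential participants with inputs in $\{0,\dots,K\}$, for a fixed $K\ge3$. Links are directed, vary over time and carry one-bit acknowledgments. Every departing node can hand its state to a remaining one. The active set eventually becomes fixed and jointly strongly connected over windows of unknown length, and convergence is required with probability one. In a closed network, a constant number of states per node suffices. We prove that in an open network the optimal number is $\Theta(n)$ when $n$ is unknown and $\Theta(\log\log n)$ when $n$ is known. Deterministic algorithms need $\Omega(n)$ states even when $n$ is known. The lower bounds allow messages of any length. Both optimal orders are attained by one randomized algorithm, whose memory depends neither on the window length nor on the number of arrivals and departures. Its departure message has no content, and only the last change of membership has to be noticed. We do not optimize its convergence time.

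## 1 Introduction

In an open multi-agent system (OMAS), nodes join and leave while a computation is running. To compute the average of the current inputs, the network must remove the influence of each node that leaves, although its input may already have been mixed into many other states.

Hu, Johansson and Rikos [1] do this with a *handoff*. In their algorithm QAOD, a departing node sends a remaining out-neighbor the difference between the mass it holds and the mass it brought. Each node stores only a few integers. However, these integers are unbounded already for three nodes (Example 1). In a closed network, by contrast, quantized gossip [2] needs a number of states that does not depend on the network size.

Since a handoff may transfer the entire state of the departing node, one might expect a better algorithm to recover the constant memory of the closed case. We show that none does, and we find how far the memory can be reduced.

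**Main Contributions.** Our results concern anonymous nodes with a fixed input range $\{0,\dots,K\}$, $K\ge3$, under the feedback, connectivity and handoff assumptions of [1]. The active set eventually stabilizes, and the connectivity window is unknown.

- An algorithm that works for every network size uses at least $n-1$ states on networks of size at most $n$. If $n$ is known, $\Omega(\log\log n)$ states are necessary, and $(n-3)/2$ are necessary for deterministic algorithms (Theorem 1).
- We construct a randomized algorithm, QAOM, with $O(n)$ states for unknown $n$ and $O(\log\log n)$ states for known $n$ (Theorem 2). This determines the optimal memory in both cases up to an additive constant number of bits.
- QAOM transfers no mass at departures. The handoff condition, which [1] shows to be necessary for QAOD at every departure, is needed only at the last change of membership. If it is dropped there too, no finite memory suffices (Proposition 1).

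**Paper Organization.** Section 2 reviews earlier work, and Sections 3 and 4 define the model and the problem. Section 5 states the lower bounds, Section 6 presents the algorithm, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Works

Algorithms for OMAS have used real-valued running sums [3], integer masses [1], or counters that grow with announced departures [4]. The limitations proved in [5] concern estimation error. For anonymous dynamic networks, [6] gives an algorithm that is both self-stabilizing and finite-state. It requires the size and the connectivity window to be known, and its memory grows with both.

The closest lower bounds concern population protocols. Self-stabilizing majority is impossible without knowledge of the size [7]. Deciding whether there are at least $k$ agents, robustly against crashes, takes $k$ states [8]. Counting under removals takes $\Omega(\log n)$ bits if convergence must be fast [9]. In these settings agents are corrupted or vanish without notice. In ours, every departing agent may pass on all that it knows, and convergence may be arbitrarily slow. We know of no earlier memory lower bound for averaging that grows with $n$ under these conditions. Table 1 summarizes the results.

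**Table 1.** States per node for fixed $K\ge3$ and an unknown connectivity window.

| Network | Algorithm | States | Source |
|---|---|---|---|
| closed | quantized gossip | $O(1)$ | [2] |
| open, handoffs | QAOD | unbounded for $n=3$ | Example 1 |
| open, handoffs | best randomized, $n$ unknown | $\Theta(n)$ | Theorems 1, 2 |
| open, handoffs | best randomized, $n$ known | $\Theta(\log\log n)$ | Theorems 1, 2 |
| open, handoffs | any deterministic, $n$ known | $\Omega(n)$ | Theorem 1 |
| open, silent departures | any | unbounded for $n=2$ | Proposition 1 |

Our proofs use several earlier ideas. Truncating stable configurations, and pumping a receiver that absorbs messages, go back to [10]. A closure argument gives a gap at $\log n$ states in closed populations [11]; departures allow us to move this gap to $n$. Lemma 4 is a form of Rackoff's bound [12], proved with the thin configurations of [13]. Rackoff's bound was applied to state complexity in [14].

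Our algorithm uses Lipton's doubly exponential counters [15]. It checks them by the method of Czerner [16], who tests once for missing agents and repeatedly for surplus ones. The counter sizes also follow [16]. Loops over marked agents appear in [17], and our rule for raising levels is that of the known Tower protocol (see [8]).

## 3 Notation and Background

### 3.1 OMAS with Dynamic Communication Links

A *scenario* consists of a finite pool $\mathcal V'$ of nodes, inputs $x_j\in\{0,\dots,K\}$, and digraphs $\mathcal G_d[k]=(\mathcal V[k],\mathcal E[k])$ for $k\ge0$, where $\emptyset\ne\mathcal V[k]\subseteq\mathcal V'$. It is fixed in advance, and its *size* is $|\mathcal V'|$. At step $k$, the nodes of $\mathcal V[k]\cap\mathcal V[k+1]$ are *remaining*, those of $\mathcal V[k+1]\setminus\mathcal V[k]$ are *arriving*, and those of $\mathcal V[k]\setminus\mathcal V[k+1]$ are *departing*. A node may arrive many times. There are no processing delays.

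We take the following conditions from [1].

**Assumption 1 (feedback).** An active node knows whether it is departing and which of its outgoing links lead to remaining nodes. The receiver on a link can return one error-free bit to the sender within the same step.

**Assumption 2 (stabilization and connectivity).** There are integers $k',T$ and a strongly connected *nominal digraph* $(\mathcal V_{\mathcal R},\mathcal E^{\rm nom})$ such that $\mathcal V[k]=\mathcal V_{\mathcal R}$ for $k\ge k'$. The steps from $k'$ onward split into consecutive windows of length at most $T$, and the union of the edge sets in each window is $\mathcal E^{\rm nom}$.

**Assumption 3 (handoff).** Every departing node has a remaining out-neighbor.

A scenario is *admissible* if it satisfies Assumptions 2 and 3. The nodes know neither $k'$ nor $T$.

### 3.2 Modeling of Algorithms

All nodes run the same, possibly randomized, rule on a countable set of *states*. A state comprises everything that a node carries from one step to the next. It includes the input and determines the output $q_j^s[k]$. Nodes are given no identifiers, persistent link labels or global clock. As in QAOD, a node is initialized at time $0$ and at each arrival, with a law that depends only on its input.

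The lower bounds use only the following locality properties.

- **(M1)** If a remaining node has no incident link, the law of its next state depends only on its current state. We call this an *idle step*.
- **(M2)** Suppose there is a link from $v$ to a remaining node $v'$, and no other link touches either node. Then the law of the outcome at these nodes depends only on their two states and on whether $v$ is departing.

Separate steps, and groups of nodes with no link between them, use independent randomness. Note that (M2) permits unlimited communication in both directions. An algorithm is *deterministic* if its initialization and transitions use no randomness.

## 4 Problem Formulation

Let $q$ be the average of the inputs in $\mathcal V_{\mathcal R}$. We study the first problem of [1].

**P1.** With probability one, there is a $k_0$ such that $q_j^s[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}$ for all $v_j\in\mathcal V_{\mathcal R}$ and all $k\ge k_0$.

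An algorithm is *correct up to size $n$* if it solves P1 in every admissible scenario of size at most $n$. Such an algorithm may be designed with knowledge of $n$. An algorithm is *uniform* if it is correct up to every size.

Let $S(n)$ be the number of states that occur with positive probability in at least one admissible scenario of size at most $n$. The memory that a node must provide is $\lceil\log_2S(n)\rceil$ bits.

**Example 1.** QAOD has $S(3)=\infty$. Keep $v_1$ and $v_2$ active, without outgoing links, and repeat the following visit $c$ times. Node $v_3$ arrives with mass variable $z_3=2$. It has a link to $v_1$ for one step, and then departs through a link to $v_2$. Each visit moves one unit of $z$ to $v_1$ with probability $1/2$, so $z_1$ ends at $2+\mathrm{Bin}(c,1/2)$. Connecting $v_1$ and $v_2$ afterwards makes the scenario admissible. In particular, the bound $z_j[k]\le2n$ in the complexity discussion of [1] does not hold in general.

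## 5 Memory Lower Bounds in OMAS with Departure Handoffs

**Theorem 1.** *Let $K\ge3$ and $n\ge2$, and consider any algorithm as in Section 3.2.*

*(a) If it is uniform, then $S(n)\ge n-1$.*

*(b) If it is correct up to size $n$, then $S(n)\ge\log_3\log_2n-1$.*

*(c) If it is deterministic and correct up to size $n$, then $S(n)\ge(n-3)/2$.*

**PROOF.** See Appendix A. $\square$

**Remark 1 (Intuition of Theorem 1).** Let a group of nodes compute in isolation until one of them is in a state $u$. Let all the others depart through a common receiver. If this is repeated, a receiver with finite memory returns to an earlier state. The copies of $u$ created in between then leave no trace in the rest of the network. We choose for $u$ the state of a node with a small input that has accepted a large average. Enough copies lower the true average, while every output stays large.

## 6 Quantized Averaging in OMAS with Optimal Memory

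Our algorithm needs only the following consequence of Assumption 3.

**Assumption 4 (the last change is noticed).** If the active set ever changes, then at the last step at which it changes, some node arrives or some departing node has a remaining out-neighbor.

### 6.1 Distributed Algorithm

QAOM has a parameter $L\in\{1,2,\dots\}\cup\{\infty\}$. A node stores its input, an output in $\{0,\dots,K\}$, a *status* in $\{\mathsf{new},0,1\}$, and one *token*. A token has a finite *level* between $1$ and $L$, a *role* (alarm, spare, cell or frame), and a constant number of further bits. Frames execute the program of Section 6.2, and each frame is either *running* or *suspended*.

States change by the following rules, each of which involves one or two nodes.

- **R1 (swap).** Two nodes exchange their tokens.
- **R2 (gossip).** Two nodes whose statuses are not $\mathsf{new}$ either exchange their outputs $g,g'$ or replace them by $\lfloor(g+g')/2\rfloor$ and $\lceil(g+g')/2\rceil$.
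- **R3 (repair).** If a participant holds an alarm, the participants' tokens may be rewritten in any way that leaves at least one of them an alarm. No level may increase, except that one of two tokens of equal level $i<L$ may rise to $i+1$. Each participant may also reset itself, taking status $\mathsf{new}$ and setting its output to its input.
- **R4 (start).** An alarm becomes a running frame at line 1 of MAIN.
- **R5 (conflict).** If two frames are both running or have the same level, one of them becomes an alarm.
- **R6 (abort).** A frame at line 1 of MAIN, running or suspended, becomes an alarm.
- **R7 (program).** A running frame performs one step of its program.

Only R3 changes levels.

**Arriving Strategy.** A node starts with status $\mathsf{new}$, output equal to its input, and an alarm of level 1.

**Departing Strategy.** A node sends a fixed symbol, *goodbye*, to its remaining out-neighbors, if it has any.

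**Remaining Strategy.** A node chooses uniformly among the following finitely many options.

1. Listen.
2. Apply a one-node rule that is enabled.
3. Select a remaining out-neighbor, a guess of its state, and an application of a two-node rule to the node's own state and the guess. The guessed token level must not exceed the node's own. Send the guess and the neighbor's proposed new state.

A node acknowledges a proposal with $1$ exactly when it is listening, it receives no other proposal, and the guess is right. In that case both nodes apply the rule. At the end of the step, a node that received a goodbye turns its token into an alarm.

### 6.2 The Program of the Frames

Put $B_0=2$ and $B_{i+1}=B_i^2+1$. Level $i$ provides three counters in base $B_i$: a two-digit counter $c_*$ and three-digit counters $c_0,c_1$. It offers two operations. CLEAR sets all three counters to zero. ADD$(c,\delta)$, for $\delta\in\{-1,0,1\}$, adds $\delta$ to $c$ modulo its capacity and reports whether it wrapped around.

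The counters of level 0 are stored in the frame of level 1, which operates on them directly. For $i\ge1$, each cell of level $i$ has eight data bits, one for each digit. The value of a digit is the number of level-$i$ cells in which its bit is set. Every cell and every frame also has a *color* bit. Level $i$ is *sound* if it has one frame and exactly $B_i-1$ cells, all of the frame's color.

A frame of level $i+1$ calls an operation of level $i\ge1$ by interacting with a suspended frame of level $i$. The caller becomes suspended and the callee becomes running. The callee's program position and local variables are overwritten, but its color is kept. A return passes control and the result back to a frame of level $i+1$ that awaits them.

The operations of level $i\ge1$ are built from the following routine.

> **SWEEP** (executed by the frame of level $i$)
>
> 1. Either go on, or interact with a level-$i$ cell of the opposite color and become an alarm.
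> 2. Call CLEAR at level $i-1$.
> 3. Until a call reports a wrap, repeatedly do one of the following:
>    - (a) interact with a level-$i$ cell of the frame's color, flip the cell's color, process its data bits, and call ADD$(c_*,1)$ at level $i-1$;
>    - (b) call ADD$(c_*,0)$ at level $i-1$.
> 4. Flip the frame's color.

CLEAR is one sweep that erases all data bits. ADD consists of two sweeps. The first finds out, for each digit, whether its bit is set in all visited cells or in none. This determines the carries and the wrap. The second sweep leaves each digit alone, clears it, fills it, or changes it by one at the first cell where this is possible. Both operations need only a constant number of bits in the frame.

> **MAIN** (executed by a frame of level $\ell+1$, where $\ell\ge0$)
>
> 1. Call CLEAR at level $\ell$ and wait for it to return.
> 2. Repeat forever, with $\sigma$ the status of the node that now holds this frame:
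>    - if $\sigma=\mathsf{new}$, set the status to $0$ and call ADD$(c_0,1)$ at level $\ell$;
>    - otherwise, set the status to $1-\sigma$, and call ADD$(c_\sigma,-1)$ and then ADD$(c_{1-\sigma},1)$ at level $\ell$.
>
>    If any of these calls reports a wrap, become an alarm.

**Intuition.** Gossip gives the right answer if every node was reset before it began. No node can observe that a reset has reached everybody. MAIN therefore counts the nodes that it admits to the gossip. A node that missed the reset is not in this count, so it can eventually cause an underflow and a new alarm. The counters themselves may have been damaged by departures. Line 1 of MAIN tests for missing cells, and line 1 of SWEEP tests for surplus cells.

### 6.3 Correctness Analysis of QAOM

**Theorem 2.** *There is an absolute constant $\kappa$ such that, for $K\ge1$, QAOM satisfies*
$$S(n)\le\kappa K^2\min\{n,L\}.$$
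*Under Assumptions 1, 2 and 4, it solves P1 in finite expected time whenever $|\mathcal V_{\mathcal R}|<2^{2^L}$.*

**PROOF.** See Appendix B. $\square$

Taking $L=\infty$ or $L=\lfloor\log_2\log_2n\rfloor+1$, and comparing with Theorem 1, gives the following.

**Corollary 1.** *Fix $K\ge3$ and suppose Assumptions 1–3 hold. The optimal number of states is $\Theta(n)$ for uniform algorithms and $\Theta(\log\log n)$ for algorithms that are correct up to a known size $n$. The optimal memory is therefore $\log_2n+O(1)$ bits and $\log_2\log_2\log_2n+O(1)$ bits, respectively.*

Assumption 4 cannot be omitted. The proof is the usual argument that a silent departure looks like a long disconnection (compare [4]).

**Proposition 1.** *Let $K\ge3$. If an algorithm as in Section 3.2 solves P1 in every scenario of size 2 that satisfies Assumption 2, then $S(2)=\infty$.*

**PROOF.** See Appendix C. $\square$

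## 7 Conclusions

Arrivals and departures raise the memory needed for quantized averaging even when every departing node hands over its whole state. For a fixed input range, the optimal order is already attained with departure messages that have no content.

Three questions remain. We have no deterministic upper bound to match Theorem 1(c). Our lower bounds use long connectivity windows, so they do not cover algorithms that are given a bound on $T$. Finally, QAOM relies on rare random events, and we do not know how much memory is needed for fast convergence.

## APPENDICES

## A Proof of Theorem 1

All three bounds hold if $S(n)\ge n-1$. We therefore assume throughout that
$$S(n)\le n-2.$$
We first reduce the algorithm to a finite system that describes it on a class of scenarios of every size. We then show that copies of any state with input $0$ can be added without trace. Finally, we use such copies to contradict correctness. Only the inputs $0$ and $3$ are used.

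### A.1 Reduction to a finite system

Let $Q$ be the set of states counted by $S(n)$. Write $r\,\Gamma\,r'$ if an idle step takes $r$ to $r'$ with positive probability.

Any finite initial segment of a scenario that respects Assumption 3 can be made admissible: fix the active set and use the complete digraph from then on. Inserting a step without links before doing so shows that $Q$ is closed under $\Gamma$. The powers of a relation on a finite set are eventually periodic. Hence there is a $P\ge2$ with
$$\Gamma^{jP-1}=\Gamma^{P-1}\quad\text{on }Q,\qquad j\ge1.\tag{1}$$

A *slow* scenario starts with one node, regarded as arriving at step $-1$. At each of the steps $P-1,2P-1,\dots$, exactly one *event* occurs:

- an *arrival* of one node;
- a *meeting*, which is a single link between two remaining nodes; or
- a *handoff*, in which one node departs through a single link to a remaining node.

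There are no other links or changes of membership. The *record* of a node is its state just after its latest event. A *configuration* is a multiset of records.

A *move* is a possible effect of an event on a configuration. An arrival adds a possible initial state. In a meeting or handoff, each of the two records is first replaced by a $\Gamma^{P-1}$-successor, and then an outcome of positive probability in (M2) is applied.

Between two of its events, a node takes $jP-1$ idle steps for some $j\ge1$. Given all records so far, the law of the next event's outcome thus depends only on the participants' records and on the times since their last events. If these records lie in $Q$, then by (1) *the outcomes of positive probability are exactly the moves, whatever those times are*.

For the next definition, also allow a record to be *deleted* at no cost. Let $\Sigma(a,b)$ be the set of records that can be produced from the empty configuration by moves and deletions, with never more than $a$ records of input $0$ and $b$ records of input $3$ present.

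**Lemma 1.** *There are $a,b$ such that $\Sigma=\Sigma(a,b)$ is contained in $Q$, contains all initial states with inputs $0$ and $3$, is closed under moves, and satisfies $a+b\le|\Sigma|$.*

**PROOF.** First, $\Sigma(a,b)\subseteq Q$ whenever $a+b\le n-1$. Indeed, take a pool of $a+b$ nodes and one further node, and implement each deletion as a handoff to that node. By induction along the sequence, every record lies in $Q$ and the next move has positive probability.

Start from $(a,b)=(0,0)$. As long as increasing $a$ or $b$ by one enlarges $\Sigma(a,b)$, do so. This keeps $|\Sigma(a,b)|\ge a+b$. Since $|Q|\le n-2$, the process stops before $a+b=n-1$. At that point,
$$\Sigma(a,b)=\Sigma(a+1,b)=\Sigma(a,b+1).$$

This set contains the initial states for both inputs. Let $r,r'$ belong to it. Produce $r$, delete everything else, produce $r'$ while leaving $r$ untouched, and apply any move to the pair. This needs room for only one extra record. The results therefore lie in $\Sigma(a+1,b)$ or $\Sigma(a,b+1)$, and hence in $\Sigma$. $\square$

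Put $s=|\Sigma|\le S(n)$. From now on there are no deletions. The *width* of a sequence of moves is the largest number of input-$0$ records present plus the largest number of input-$3$ records present. By Lemma 1, every sequence of moves from the empty configuration stays within $\Sigma\subseteq Q$. It therefore occurs with positive probability in a slow scenario whose size is its width, even if this width exceeds $n$.

### A.2 Adding nodes without trace

**Lemma 2.** *There is a configuration $D$, consisting of two records with input $3$, with the following property. For each $u\in\Sigma$ with input $0$, there is an $\omega_u\in\{1,\dots,s\}$ such that $D+t\cdot u$ can be produced from the empty configuration for every multiple $t\ge0$ of $\omega_u$. At most $a+t$ records of input $0$ and $b+2$ of input $3$ are ever present.*

**PROOF.** Let two nodes with input $3$ arrive, and call them the first and second *sink*. For every ordered pair of records, fix one outcome of the handoff.

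For each $u$, fix a sequence that witnesses $u\in\Sigma(a,b)$ and then deletes everything except one copy of $u$. Replace its deletions by handoffs to the first sink, and call the result a *$u$-round*. A $u$-round creates one copy of $u$ and changes the first sink's record $p$ to $f_u(p)$, for a fixed map $f_u:\Sigma\to\Sigma$.

Go through the records $u$ with input $0$ in some order. For each, perform $s$ $u$-rounds, and after each round hand the new copy of $u$ to the second sink. Let $D$ be the final configuration, which consists of the two sinks.

Just after the $s$ rounds for $u$, the first sink's record is a periodic point of $f_u$. Let $\omega_u\le s$ be its period. At that moment, insert $t$ further $u$-rounds, and never touch the $t$ copies that they create. Since $\omega_u$ divides $t$, both sinks have the same records after the insertion as before it. The rest of the sequence runs unchanged and ends in $D+t\cdot u$. $\square$

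### A.3 Configurations whose outputs stay large

A configuration is *high* if all its records have output at least $2$. It is *stably high* if every configuration reachable from it by zero or more meetings is high. Its *average* is the average of its inputs.

**Lemma 3.** *Let the algorithm be correct up to size $N$. Let $C$ have at least two records and be producible from the empty configuration with width at most $N$.*

*(i) If $C$ has average at least $2$, then meetings lead from $C$ to a stably high configuration.*

*(ii) Suppose that a finite list of ordered pairs of nodes forms a strongly connected digraph on all nodes of $C$, and that repeating these meetings forever can produce only high configurations. Then $C$ has average greater than $1$. In particular, this holds if $C$ is stably high.*

**PROOF.** In both parts we use a slow scenario that first produces $C$ with positive probability and then repeats a list of meetings forever. Such a scenario is admissible if the list forms a strongly connected digraph on all nodes. Every record is renewed in every repetition, so the records are actual states at arbitrarily late times.

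(ii) With positive probability, outputs of at least $2$ occur at arbitrarily late times. Thus $\lceil q\rceil\ge2$.

(i) Regard configurations as assignments of records to the nodes, and let $E_1,\dots,E_h$ be those reachable from $C$ by meetings. Suppose that none is stably high.

Starting from an empty list, treat $i=1,\dots,h$ in turn. Choose one possible result of applying the current list to $E_i$, and append meetings that can lead from this result to a configuration that is not high. At the end, append all ordered pairs of nodes. From every $E_i$, the final list passes with positive probability through a configuration that is not high.

When the list is repeated, only finitely many records and waiting times occur. So this probability, conditional on all earlier records, is at least some $\varepsilon>0$ in every repetition. Given that $C$ was produced, outputs below $2$ then occur at arbitrarily late times with probability one. This contradicts $\lfloor q\rfloor\ge2$. $\square$

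**Lemma 4.** *Let $\Lambda=2^{3^s}$. If $C$ is stably high and contains at least $\Lambda$ copies of $u$, then $C+t\cdot u$ is stably high for every $t\ge0$.*

**PROOF.** Allow multiplicities to be infinite. Call a configuration *exposed* if meetings can lead from it to one that is not high. Increasing multiplicities preserves this property. We may assume that some record in $\Sigma$ has output below $2$, since otherwise the claim is trivial.

Let $\rho_d$ be the supremum, over exposed configurations with at most $d$ finite multiplicities, of the least number of meetings needed to reach one that is not high. Put $\lambda_d=2\rho_d+1$. Then $\rho_0=0$. We use the following observation.

> $(*)$ If $E$ is exposed and all its multiplicities outside a set of at most $d$ records are at least $\lambda_d$, then $\rho_d$ meetings suffice for $E$.

To see this, make those multiplicities infinite and take a sequence of at most $\rho_d$ meetings for the resulting configuration. It consumes at most $2\rho_d$ copies of each record. So it can also be applied to $E$, and the same records are present at its end.

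Now let $E$ be exposed with exactly $d\ge1$ finite multiplicities, and follow a shortest sequence for it. The configurations visited are distinct and exposed, and they all have the same infinite multiplicities. Call one *thin* if its finite multiplicities $e_1\le\dots\le e_d$ satisfy $e_i<\lambda_{i-1}$ for all $i$. At most $\theta=d!\,\lambda_0\cdots\lambda_{d-1}$ of them are thin.

Within $\theta$ meetings, the sequence therefore ends or reaches a configuration with $e_i\ge\lambda_{i-1}$ for some $i$. In the second case, $(*)$ shows that $\rho_{i-1}\le\rho_{d-1}$ further meetings suffice. Hence $\rho_d\le\theta+\rho_{d-1}$, and
$$\lambda_d\le3\,d!\,\lambda_0\cdots\lambda_{d-1}.$$
Since $3\,d!\le2^{(3^d+1)/2}$ for $d\ge1$, induction gives $\lambda_d\le2^{3^d}$.

If $C+t\cdot u$ were exposed, this would be witnessed by at most $\rho_s$ meetings. These consume fewer than $\Lambda$ copies of $u$, so they would show that $C$ is exposed as well. $\square$

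### A.4 Parts (a) and (b)

We show that the algorithm is not correct up to size $\Lambda^3=2^{3^{s+1}}$. Suppose that it is, and put $\mu=s\Lambda$.

Starting from $D$, let $\mu$ nodes with input $0$ and $2\mu-2$ nodes with input $3$ arrive. The average is $2$, and the width so far is $3\mu$. By Lemma 3(i), meetings lead to a stably high configuration $C$. Some record $u$ with input $0$ occurs at least $\Lambda$ times in $C$.

Choose a multiple $t$ of $\omega_u$ with $3\mu\le t<3\mu+s$. Produce $D+t\cdot u$ by Lemma 2, and then apply the moves that led from $D$ to $C$. This produces $C+t\cdot u$ with width at most
$$3\mu+t\le7s\Lambda\le\Lambda^3.$$
By Lemma 4, this configuration is stably high. Its average is $6\mu/(3\mu+t)\le1$, contrary to Lemma 3(ii).

Thus a uniform algorithm cannot have $S(n)\le n-2$, which proves (a). If the algorithm is correct up to size $n$, then $n<2^{3^{s+1}}\le2^{3^{S(n)+1}}$, which proves (b).

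### A.5 Part (c)

For a deterministic algorithm, every event has a single outcome. Suppose that the algorithm is correct up to size $n$ and that $n\ge2s+4$.

Add one node with input $0$ to $D$, so that the average is $2$. Repeat the list of all six ordered pairs of these three nodes. The configurations are eventually periodic. We thus obtain a configuration $C$ and a list $W$, containing all six pairs, that returns each node of $C$ to the same record. By correctness, all configurations along $W$ are high.

Let $u$ be the record with input $0$ in $C$. Choose a multiple $t$ of $\omega_u$ with $3\le t\le s+2$. Since $a\ge1$, Lemma 2 lets us produce $C+t\cdot u$ with width at most $a+t+b+2\le2s+4$.

Now execute $W$ with each of the $t+1$ copies of $u$ in turn, always using the same two nodes with input $3$, and repeat. The meetings form a strongly connected digraph, and all configurations remain high. The average is $6/(t+3)\le1$, contrary to Lemma 3(ii). Hence $n\le2s+3\le2S(n)+3$. $\square$

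## B Proof of Theorem 2

We first bound the number of states. We then show that the system can always reach a configuration from which no alarm is possible, and that every such configuration leads to the right average.

### B.1 Number of states

Let $N_i$ be the number of tokens of level at least $i$. We claim that $N_i\le\max\{n-i+1,0\}$ at all times. This is clear for $i=1$.

Rules applied in the same step involve disjoint sets of nodes, so we may treat them one at a time. The number $N_{i+1}$ increases only when one of two tokens of level $i$ is raised. Its new value is then at most the old value of $N_i$ minus one, which is at most $n-i$. This proves the claim.

All levels are therefore at most $\min\{n,L\}$. The rest of a state takes $O(K^2)$ values, which gives the bound on $S(n)$.

### B.2 Moving tokens and operating counters

Let $m=|\mathcal V_{\mathcal R}|$. A *configuration* now assigns a state to each of these $m$ nodes. An application of a rule is *allowed* if it involves one node, or if it involves the two ends of a nominal link and the sender's token level is at least the receiver's. *Reachable* refers to allowed applications.

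**Lemma 5.** *Allowed swaps can realize every permutation of the tokens.*

**PROOF.** Every nominal link lies on a directed cycle, and the transpositions along links generate all permutations. So it suffices to treat one cycle, say of length $c\ge2$. Rank its tokens by level, breaking ties arbitrarily. A token may overtake its successor if it ranks higher.

Every cyclic order can be reached, by induction on $c$. For $c=2$ there is only one. For $c\ge3$, disregard the top token and arrange the others by induction. Whenever the top token separates two tokens that are to be swapped, first move it forward by one place. Afterwards, move it into the desired gap.

Finally, $c-1$ consecutive moves of the top token preserve the cyclic order and rotate the arrangement by one place. $\square$

Consequently, any two tokens can be made to interact, any token can be carried to any node, and the level condition can be met on any nominal link.

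**Lemma 6.** *Suppose that only R1, R2 and R7 are applied and that only one frame is running. If levels $1,\dots,i$ are sound when an operation of level $i$ is called, then the call raises no alarm and can be completed from any intermediate point. On completion, it has its stated effect and these levels are sound again.*

**PROOF.** The case $i=0$ is immediate. For $i\ge1$, line 1 of SWEEP finds no cell of the opposite color. By induction, line 3 ends after exactly $B_{i-1}^2=B_i-1$ uses of option (a). A cell of the frame's color is available for each use, and no cell is used twice. So the sweep processes every cell exactly once, and line 4 restores soundness. The stated effects of CLEAR and ADD follow. $\square$

### B.3 Quiet configurations

Call a configuration *quiet* if neither it nor any configuration reachable from it contains an alarm.

**Lemma 7.** *From every configuration with an alarm, a quiet configuration is reachable.*

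**PROOF.** Put $M_\ell=1+\sum_{i=1}^{\ell}B_i$, and choose the largest $\ell\ge0$ with $M_\ell\le m$.

We have $M_{i+1}\le B_i^3$ for all $i\ge0$. Indeed, $M_1=6\le8$, and inductively
$$M_{i+2}\le B_i^3+B_{i+1}^2+1\le2B_{i+1}^2+1\le B_{i+1}^3.$$
Hence $m<B_\ell^3$. If $\ell\ge1$, then $2^{2^\ell}\le B_\ell\le m<2^{2^L}$. So $\ell+1\le L$ in all cases.

Use R3 to reset every node and to make every token an alarm of level 1. Designate $B_i$ tokens for each level $i=1,\dots,\ell$ and one token for level $\ell+1$. For $i=1,\dots,\ell$ in turn, raise from $i$ to $i+1$ all tokens designated for levels above $i$. A token designated for level $i$ serves as their partner.

Let the token designated for level $\ell+1$ rewrite all the others. It makes levels $1,\dots,\ell$ sound, with suspended frames that are not executing MAIN, and it makes the undesignated tokens spares. Apply R4 to this last alarm and complete line 1 of MAIN.

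From now on, R5 and R6 are never enabled, and by Lemma 6 no sweep raises an alarm. At the start of each iteration of MAIN, $c_\sigma$ equals the number of nodes with status $\sigma$, for $\sigma\in\{0,1\}$. Since $m<B_\ell^3$, neither counter ever wraps. The configuration is quiet. $\square$

**Lemma 8.** *Let $F$ be quiet. Suppose that $F$ was obtained from a configuration with an alarm by applications of R1–R7, not necessarily allowed ones. Then from $F$ one can reach a configuration after which all outputs stay in $\{\lfloor q\rfloor,\lceil q\rceil\}$.*

**PROOF.** Let $F_0$ be the configuration just after the last alarm disappeared on the way to $F$. Only R4 can remove the last alarm. So $F_0$ contains a running frame at the start of MAIN, say of level $\ell+1$.

From $F_0$ to $F$, and in every allowed continuation, only R1, R2 and R7 are applied and no alarm arises. The roles, the levels and the number of running frames are therefore constant. Since $F$ is quiet, R5 and Lemma 5 show that exactly one frame is running and that no two frames share a level. The program steps since $F_0$ thus form a single sequential execution of MAIN.

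By R6, line 1 of this execution has finished in $F$. Every completed sweep includes a call to the level below. Hence each of the levels $1,\dots,\ell$ has a frame and has completed a sweep since $F_0$.

*Step 1: levels $1,\dots,\ell$ are sound in $F_0$.* Suppose not, and let $i$ be the lowest level that is not sound. By Lemma 6, each completed sweep of level $i$ flips exactly $B_i-1$ cells, and these end with the frame's new color.

One such sweep has been completed, which has two consequences. First, every later sweep of level $i$ starts with at least $B_i-1$ cells of the frame's color, so it can be completed. Second, $F_0$ had at least $B_i-1$ cells of the frame's color. As level $i$ is not sound, it has more than $B_i-1$ cells in total.

If a sweep starts with all these cells in the frame's color, it leaves one of them unflipped. Therefore, of any two consecutive sweeps of level $i$, at least one starts with a cell of the opposite color and can raise an alarm in line 1.

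It remains to check that arbitrarily many sweeps of level $i$ can be started from $F$. Calls at levels up to $i$ can be completed, so control can be brought to a level $j>i$. Using option (b) if necessary, the frame of level $j$ can continue without any cell until it calls level $j-1$ or returns to level $j+1$. MAIN never returns, so some frame above level $i$ eventually makes a call. A frame that has just been called starts a sweep and can call the next level down. A new call thus reaches level $i$, and this can be repeated. An alarm is reachable from $F$, which is a contradiction.

*Step 2: every node is $\mathsf{new}$ in $F_0$.* By Step 1 and Lemma 6, the counters $c_0,c_1$ of level $\ell$ work correctly, and they are zero after line 1 of MAIN. They never wrap, since a wrap leads to an alarm.

Let $e_\sigma$ be the number of nodes with status $\sigma\in\{0,1\}$ in $F_0$. At the start of each iteration of MAIN, exactly $c_\sigma+e_\sigma$ nodes have status $\sigma$. Suppose that $e_\sigma>0$. From $F$, finish the current iteration. Then carry the frame executing MAIN to a node of status $\sigma$ before each of the next $c_\sigma+1$ iterations. The last of these makes $c_\sigma$ wrap, which is a contradiction. Hence $e_0=e_1=0$.

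*Step 3: gossip finishes the computation.* A node with status $\mathsf{new}$ always has its input as its output. So the outputs in $F_0$ sum to $mq$. Only R2 changes them afterwards, and it preserves the sum.

From $F$, carry MAIN to every node, so that no node is $\mathsf{new}$. Exchanges can then bring any two output values to the ends of a nominal link. Averaging two values that differ by at least $2$ lowers the sum of squares. We thus reach outputs that differ by at most $1$ and have average $q$. They lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$, and R2 only permutes them from then on. $\square$

### B.4 Convergence

By Assumption 4, some node holds an alarm just after the last change of membership, or at time $0$ if there is no change. Every later configuration is obtained from this one by R1–R7. By Lemmas 7 and 8, each of them can reach a configuration after which all outputs stay correct. There are finitely many configurations, so a bounded number $H$ of allowed applications suffices.

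From time $k'$ on, QAOM performs only allowed applications. Every nominal link appears in any $2T$ consecutive steps, and every node has a bounded number of options, including listening. Hence there is an $\varepsilon>0$ such that any prescribed allowed application is, with probability at least $\varepsilon$, the only one performed in the next $2T$ steps.

In each block of $2TH$ steps, the outputs therefore become permanently correct with conditional probability at least $\varepsilon^H$. This happens with probability one and in finite expected time. $\square$

## C Proof of Proposition 1

Let $x_1=0$ and $x_2=3$. Let $Q_1$ be the set of states that $v_1$ takes with positive probability in admissible scenarios where both nodes are always active. Suppose that $Q_1$ is finite.

When $v_1$ is in any of these states, $v_2$ may depart without a link. Node $v_1$ then takes only idle steps, and its output must converge to $0$ with probability one. Since $Q_1$ is finite, there is a $\tau$ such that, from every state in $Q_1$, the output after $\tau$ idle steps is $0$ with probability at least $1/2$.

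Now keep both nodes active, and provide the two links between them once every $\tau+1$ steps. This scenario is admissible. With probability one, $v_1$ outputs $0$ infinitely often, although $q=3/2$. This contradicts correctness. $\square$
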